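\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\Uad}{\mathcal U_{ad}}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Aop}{\|\cA\|_{\mathrm{op}}}

\title[A corrected Galerkin error estimate for controlled DDEs]
{A short proof of a corrected Galerkin error estimate for the optimal control
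of nonlinear delay differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chekroun, Kr\"oner and Liu stated a bound on the error in the value function
when a controlled scalar delay differential equation (DDE) is replaced by its
Galerkin-Koornwinder approximation. Their constant contains a number $\alpha$
that bounds the real parts of the Galerkin eigenvalues. A short proof of their
inequality is given here for an explicit such $\alpha$, independent of the
dimension. It keeps their assumptions of local Lipschitz continuity, bounded and
regular solutions, and existence of minimizers, but needs no spectral assumption.
It consists of one integration by parts and one scalar differential inequality.
It is then shown by an example that the inequality is false if $\alpha$ may be an
arbitrary bound on the real parts of the eigenvalues, so that some restriction
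on $\alpha$ is unavoidable.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Delay differential equations (DDEs) describe systems that react to their own
past. The state of such a system is a whole segment of its history, so an optimal
control problem for a DDE is posed in infinite dimension. In computations the DDE
is replaced by a system of ordinary differential equations (ODEs), and one needs
to know how far this moves the optimal cost.

Approximations of DDEs in a Hilbert space have long relied on the fact that the
delay operator is dissipative up to a shift; see Webb \cite{Web76} and Banks and
Kappel \cite{BK79}. For \emph{nonlinear} DDEs and spline subspaces, Banks
\cite{Ban80} and Daniel \cite{Dan82} obtained convergence directly from estimates
of this type, the latter for optimal control problems. The polynomial
Galerkin-Koornwinder (GK) scheme was introduced by Chekroun, Ghil, Liu and Wang
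\cite{CGLW16}. Adapting their earlier work \cite{CKL17}, Chekroun, Kr\"oner and
Liu then stated an error estimate for the GK value function
\cite[Theorem~2.1]{CKL18}, recalled as \eqref{eq:source} below. We know of no
other proof of it, and of no earlier correction.

That theorem assumes that the Galerkin matrices are diagonalizable and that there
exists a number $\alpha$ bounding the real parts of all their eigenvalues. The
same $\alpha$ enters the constant of the estimate. The statement can therefore be
read in two ways, and we settle both.
\begin{itemize}
\item \emph{For a suitable such $\alpha$, the theorem is true.}
Theorem~\ref{thm:main} proves it, with the same formula for the constant, for an
explicit $\alpha$ that depends only on the delay and the linear coefficients. The
spectral assumption is dropped. The other assumptions (local Lipschitz
continuity, bounded and regular solutions, existence of minimizers) are
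unchanged.
\item \emph{For an arbitrary such $\alpha$, the theorem is false.}
Theorem~\ref{thm:counter} gives a linear DDE, with a one-point control set, that
meets every hypothesis with $\alpha=0$ and violates the estimate on long time
horizons.
\end{itemize}

The simplification lies in the treatment of the linear part. The argument of
\cite{CKL18} passes to a matrix in the Koornwinder basis, diagonalizes it over
$\mathbb C$ and expands in eigenvectors. This is also where it fails, since it
treats the eigenvectors as orthonormal. We remove all of these steps and
integrate by parts once. Of the Galerkin subspace we use only that it is
finite-dimensional and lies in the domain of the delay operator.

The tools are not new. The integration by parts is the classical one mentioned
above, and it is used for the stability of the GK scheme in
\cite[Sect.~4]{CGLW16}. Estimating the norm of an error, rather than its square,
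from a one-sided bound goes back to Dahlquist and Lozinskii; see
\cite[Sect.~I.10]{HNW93}. The splitting of the error and the final comparison of
minimizers are those of \cite{CKL17,CKL18}. All these steps are carried out in
full below, and only basic semigroup theory is taken for granted.

Section~\ref{sec:theory} fixes the setting and proves the error estimates.
Section~\ref{sec:counter} contains the counterexample, on which
Section~\ref{sec:theory} does not depend. Section~\ref{sec:end} comments on the
scope of the results.

\section{Optimal control of DDEs: the Galerkin-Koornwinder error}\label{sec:theory}

We consider controlled versions of the scalar DDE
\begin{equation}\label{eq:DDE}
m'(t)=a\,m(t)+b\,m(t-\tau)+c\int_{t-\tau}^t m(s)\dd s+F,
\end{equation}
where $a,b,c$ are real, $\tau>0$, and the nonlinear term $F$ depends on the
current value and the history of $m$.

\subsection{The DDE as an evolution equation}

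The state space is $\cH=L^2(-\tau,0)\times\R$. Its elements are written
$\Psi=(\Psi^D,\Psi^S)$, and its inner product is
\[
\langle\Psi,\Phi\rangle=\frac1\tau\int_{-\tau}^0\Psi^D\Phi^D\dd\theta+\Psi^S\Phi^S,
\]
with norm $\|\cdot\|$. A function $p\in H^1(-\tau,0)$ is identified with the pair
$(p,p(0))$. These pairs form the domain $D(\cA)$ of the operator
\[
\cA p=\Big(p',\ a\,p(0)+b\,p(-\tau)+c\int_{-\tau}^0p\dd\theta\Big),
\]
which generates a $C_0$-semigroup $S$ on $\cH$ \cite[Theorem~2.4.6]{CZ95}. By
$\|\cdot\|_{D(\cA)}$ we mean the graph norm, or any equivalent norm that is at
least $\|\cdot\|$.

With $\cF=(0,F)$ and a control term, Eq.~\eqref{eq:DDE} becomes
\begin{equation}\label{eq:state}
y'=\cA y+\cF(y)+\mathfrak C(u(s)),\quad s\in(t,T],\qquad y(t)=x.
\end{equation}
Here $V$ is a separable Hilbert space and $\mathfrak C\colon V\to\cH$ satisfies
$\mathfrak C(0)=0$. Given $q\ge1$ and a nonempty bounded set $U\subset V$, the
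set $\Uad[t,T]$ of admissible controls consists of the $u\in L^q(t,T;V)$ with
values in $U$. A \emph{mild solution} is a function $y\in C([t,T],\cH)$ such that
$g=\cF(y)+\mathfrak C(u)$ is integrable and
\[
y(s)=S(s-t)x+\int_t^sS(s-r)g(r)\dd r .
\]
Integrate this formula in $s$ and use the identity
$\cA\int_0^hS(r)\xi\dd r=S(h)\xi-\xi$. Since $\cA$ is closed, this gives the
standard integrated form
\begin{equation}\label{eq:integrated}
y(s)=x+\cA\int_t^sy(r)\dd r+\int_t^sg(r)\dd r .
\end{equation}

\subsection{The Galerkin-Koornwinder control problem}

Let $\cH_N\subset D(\cA)$ be the space of polynomials of degree less than $N$. It
is the span of the first $N$ rescaled Koornwinder polynomials of \cite{CGLW16}.
Let $\Pi_N$ be the orthogonal projector of $\cH$ onto $\cH_N$, and put
$\Pi_N^\perp=\mathrm{Id}-\Pi_N$ and $\cA_N=\Pi_N\cA|_{\cH_N}$. The GK
approximation of \eqref{eq:state} is
\begin{equation}\label{eq:galerkin}
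y_N'=\Pi_N\big(\cA y_N+\cF(y_N)+\mathfrak C(u(s))\big),\qquad y_N(t)=x_N:=\Pi_Nx .
\end{equation}
The two cost functionals are
\[
J(u)=\int_t^T\big[\cG(y)+\cE(u)\big]\dd s,\qquad
J_N(u)=\int_t^T\big[\cG(y_N)+\cE(u)\big]\dd s .
\]
Their infima over $\Uad[t,T]$ are the value functions $v(t,x)$ and $v_N(t,x_N)$.

\subsection{Error estimates}

\subsubsection{Preliminaries}

The assumptions of \cite{CKL18}, with their original numbering, are as follows.
\begin{itemize}
\item[(i)] The maps $\cF\colon\cH\to\cH$ and $\cG\colon\cH\to[0,\infty)$ are
Lipschitz on every ball, and $\cE\colon V\to[0,\infty)$ is continuous.
\item[(ii)] Every $\cA_N$ is diagonalizable over $\mathbb C$, and there is
$\alpha\in\R$ such that $\operatorname{Re}\lambda\le\alpha$ for every eigenvalue
$\lambda$ of every $\cA_N$.
\item[(iii)] For $t=0$ and all $T>0$, $x\in\cH$ and admissible $u$, problem
\eqref{eq:state} has a unique mild solution and \eqref{eq:galerkin} has a unique
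solution. On $[0,T]$ both stay in a closed ball $\mathfrak B$ about the origin
whose radius depends only on $T$ and $x$.
\item[(iv)] If $x\in D(\cA)$, then the mild solution is continuous with values in
$D(\cA)$.
\end{itemize}
By translation in time, (iii) and (iv) extend to every initial time $t\in[0,T)$,
with the same ball. Constant controls have finite cost, so $v$ and $v_N$ are
finite.

\begin{table}[ht]
\caption{Notation for the error estimates}\label{tab:notation}
\centering
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$u^*$, $u_N^*$ & Minimizers of $J$ and of $J_N$ over $\Uad[t,T]$\\
$L$ & Lipschitz constant of $\cF$ on $\mathfrak B$\\
$\Aop$ & Operator norm of $\cA\colon D(\cA)\to\cH$\\
$\cR(u)$ & $\|\Pi_N^\perp y\|_{L^2(t,T;D(\cA))}$, where $y$ solves
\eqref{eq:state} with control $u$\\
\bottomrule
\end{tabular}
\end{table}

In the notation of Table~\ref{tab:notation}, a number $\alpha$ determines the
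constants
\begin{equation}\label{eq:constants}
\begin{gathered}
\kappa=\alpha+\tfrac32L+\tfrac12,\qquad f(T)=\big(L+\Aop^2\big)e^{2\kappa T},\\
K=\Lip(\cG|_{\mathfrak B})\Big[\sqrt{T-t}+(T-t)\sqrt{f(T)}\Big].
\end{gathered}
\end{equation}
Theorem~2.1 of \cite{CKL18} asserts that, if (i)--(iv) hold and the minimizers
exist, then
\begin{equation}\label{eq:source}
|v(t,x)-v_N(t,x_N)|\le K\big(\cR(u^*)+\cR(u_N^*)\big),\qquad
(t,x)\in[0,T)\times D(\cA).
\end{equation}

The following classical computation takes the place of assumption (ii).

\begin{lem}\label{lem:omega}
For all $p\in D(\cA)$,
\[
\langle\cA p,p\rangle\le\omega\|p\|^2,\qquad\text{where}\quad
\omega:=|a|+\frac1{2\tau}+\frac{\tau}{2}\big(b^2+|c|\big).
\]
\end{lem}

\begin{proof}
Use $\int_{-\tau}^0p'p\dd\theta=\frac12\big(p(0)^2-p(-\tau)^2\big)$ and complete
the square:
\begin{equation}\label{eq:identity}
\langle\cA p,p\rangle=\Big(a+\frac1{2\tau}+\frac{\tau b^2}2\Big)p(0)^2
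+c\,p(0)\int_{-\tau}^0p\dd\theta-\frac{\big(p(-\tau)-\tau b\,p(0)\big)^2}{2\tau}.
\end{equation}
Now $p(0)^2\le\|p\|^2$, and
$\big|p(0)\int_{-\tau}^0p\dd\theta\big|
\le\frac12\int_{-\tau}^0\big(p(0)^2+p^2\big)\dd\theta=\frac\tau2\|p\|^2$.
\end{proof}

Applied to the real and imaginary parts of an eigenvector, the lemma shows that
$\alpha=\omega$ satisfies the eigenvalue bound in (ii).

\subsubsection{The value function and the optimal control}

\begin{thm}\label{thm:main}
Assume \textup{(i)}, \textup{(iii)} and \textup{(iv)}. Let $N\ge1$ and
$(t,x)\in[0,T)\times D(\cA)$, and suppose that minimizers $u^*$ and $u_N^*$
exist. Take $\alpha=\omega$ or, more generally, any $\alpha\ge0$ such that
\begin{equation}\label{eq:alpha}
\langle\cA p,p\rangle\le\Big(\alpha+\frac{1+L}2\Big)\|p\|^2
\qquad\text{for all }p\in\cH_N.
\end{equation}
Then, with $K$ given by \eqref{eq:constants},
\begin{equation}\label{eq:main}
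-K\,\cR(u^*)\le v(t,x)-v_N(t,x_N)\le K\,\cR(u_N^*).
\end{equation}
In particular \eqref{eq:source} holds.
\end{thm}

\begin{proof}
Drive \eqref{eq:state} and \eqref{eq:galerkin} by the same admissible control
$u$, and write $y-y_N=z+w$ with $z=\Pi_N^\perp y$ and $w=\Pi_Ny-y_N$. By (iv),
$\cA$ passes under the integral in \eqref{eq:integrated}. The control terms
cancel, so $w$ is of class $C^1$ and
\[
w'=\Pi_N\big(\cA w+\cA z+\cF(y)-\cF(y_N)\big),\qquad w(t)=0 .
\]
Pair this with $w/\|w\|$. From \eqref{eq:alpha} and
$\|\cF(y)-\cF(y_N)\|\le L(\|w\|+\|z\|)$ we get
\[
\|w\|'\le\kappa\|w\|+\big(\Aop+L\big)\|z\|_{D(\cA)}\qquad\text{a.e.\ in }(t,T).
\]
(At a zero of $w$, the derivative of the Lipschitz function $\|w\|$ vanishes if
it exists.) Multiply by $e^{-\kappa s}$, integrate, and apply the Cauchy--Schwarz
inequality:
\[
\|w(s)\|\le\big(\Aop+L\big)\int_t^se^{\kappa(s-r)}\|z(r)\|_{D(\cA)}\dd r
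\le\frac{\Aop+L}{\sqrt{2\kappa}}\,e^{\kappa T}\,\cR(u).
\]
The right side is at most $\sqrt{f(T)}\,\cR(u)$, because
$(\Aop+L)^2\le(1+L)(\Aop^2+L)$ and $1+L\le2\kappa$. Hence
\[
\int_t^T|\cG(y)-\cG(y_N)|\dd s
\le\Lip(\cG|_{\mathfrak B})\int_t^T\big(\|z\|+\|w\|\big)\dd s\le K\,\cR(u).
\]
The choices $u=u_N^*$ and $u=u^*$ now give
\begin{equation}\label{eq:chain}
v\le J(u_N^*)\le v_N+K\,\cR(u_N^*),\qquad v_N\le J_N(u^*)\le v+K\,\cR(u^*),
\end{equation}
where $v=v(t,x)$ and $v_N=v_N(t,x_N)$. This proves \eqref{eq:main}.
\end{proof}

The estimate for the controls in \cite[Corollary~2.1]{CKL18} follows for the same
values of $\alpha$, and without the factor $2$ that multiplies $\cR(u_N^*)$
there.

\begin{cor}\label{cor:control}
Under the hypotheses of Theorem~\ref{thm:main}, suppose that $\sigma>0$ and that
$\sigma\|u-u^*\|^q_{L^q(t,T;V)}\le J(u)-J(u^*)$ for all $u$ in a set of
admissible controls containing $u_N^*$. Then
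\[
\|u_N^*-u^*\|^q_{L^q(t,T;V)}\le\frac K\sigma\big(\cR(u^*)+\cR(u_N^*)\big).
\]
\end{cor}

\begin{proof}
By \eqref{eq:chain}, $J(u_N^*)\le J(u^*)+K\,\cR(u^*)+K\,\cR(u_N^*)$.
\end{proof}

\begin{rem}\label{rem:compare}
The proof in \cite{CKL18} rests on the inequality
$\langle\cA_Np,p\rangle\le\alpha\|p\|^2$ on $\cH_N$; see (2.49)--(2.52) there.
\begin{itemize}
\item[(a)] Every $\alpha$ for which this inequality holds for all $N$ is covered
by Theorem~\ref{thm:main}. Indeed \eqref{eq:alpha} is weaker, and $\alpha\ge0$
because \eqref{eq:identity} vanishes at $p(\theta)=\theta(\theta+\tau)$.
\item[(b)] In \cite{CKL18} the inequality is deduced from (ii) by taking the
coordinates of a vector in an eigenbasis to be its inner products with the
eigenvectors. This requires an orthonormal eigenbasis, which need not exist. For
example, the matrix $M_2$ of \cite[Sect.~3.3]{CKL18} has eigenvalues of real part
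$-0.1798$, while its diagonal entry $0.1405$ is a value of
$\langle\cA_2p,p\rangle/\|p\|^2$.
\end{itemize}
\end{rem}

\section{A counterexample for an arbitrary eigenvalue bound}\label{sec:counter}

The gap in Remark~\ref{rem:compare}(b) cannot be closed by another argument.

\begin{thm}\label{thm:counter}
Let $\tau=\frac14$, $\cF(\Psi)=(0,2\Psi^S)$, $\cG(\Psi)=\|\Psi\|$, $\cE=0$ and
$U=\{0\}$. There are real coefficients in \eqref{eq:DDE} and a datum
$x\in D(\cA)$ with the following properties. Assumptions \textup{(i)--(iv)} hold
with $\alpha=0$, and all minimizers exist. For $\alpha=0$, $N=2$ and $t=0$, the
estimate \eqref{eq:source} fails for every sufficiently large $T$.
\end{thm}

The idea is to make $\cA_2$ nearly a Jordan block. The perturbation $\cF$ then
moves one of its eigenvalues further than $f(T)$ allows, while a well-chosen
solution of the DDE decays. In Sections~\ref{sec:spectrum} and \ref{sec:growth}
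we take
\[
\tau=1,\qquad c=-a-b,
\]
and write $\bar p=\int_{-1}^0p\dd\theta$. Time is rescaled in
Section~\ref{sec:rescale}.

\subsection{The spectra of the Galerkin operators}\label{sec:spectrum}

\begin{lem}\label{lem:spectrum}
There are pairs $(a,b)$ arbitrarily close to $(-1,-3)$ such that, for every $N$,
all eigenvalues of $\cA_N$ are simple and have nonpositive real part.
\end{lem}

\begin{proof}
\emph{Location.} The point $(-1,-3)$ lies on the boundary of the open set
\[
\Omega=\{(a,b):(b+1)^2+4a<0\}.
\]
Let $(a,b)\in\Omega$. The constant function $1$ satisfies $\cA1=0$. If
$p\in\cH_N$ is orthogonal to $1$, then $\bar p=-p(0)$, and \eqref{eq:identity}
gives
\[
\langle\cA p,p\rangle\le\tfrac12\big((b+1)^2+4a\big)p(0)^2\le0 .
\]
So $\cA_N$ is block triangular, with one diagonal block zero and the other
dissipative. Its eigenvalues therefore have nonpositive real part. It remains to
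show that the pairs for which all $\cA_N$ have simple eigenvalues are dense in
$\R^2$.

\emph{The characteristic polynomial.} Fix $N\ge2$ and put $h=\Pi_N(0,1)$, so that
$\langle p,h\rangle=p(0)$ on $\cH_N$. The polynomial $h$ is nonzero and has
degree exactly $N-1$. Otherwise $\theta h\in\cH_N$, and
$0=\langle\theta h,h\rangle=\int_{-1}^0\theta h^2\dd\theta<0$. We have
\[
\cA_Np=p'+\ell(p)h,\qquad
\ell(p)=a\big(p(0)-\bar p\big)+b\big(p(-1)-\bar p\big)-p'(0).
\]
For complex $\lambda\neq0$, the polynomial
$p_\lambda=\sum_{j<N}\lambda^{-j-1}h^{(j)}$ solves $\lambda p-p'=h$.
Differentiation is nilpotent on $\cH_N$, so the determinant formula for a rank-one
perturbation gives
\[
\det(\lambda-\cA_N)=\lambda^N\big(1-\ell(p_\lambda)\big)
=\lambda\,(\chi_0+a\chi_1+b\chi_2)(\lambda),
\]
where
\[
\chi_0=\lambda^{N-1}\big(1+p_\lambda'(0)\big),\quad
\chi_1=\lambda^{N-1}\big(\bar p_\lambda-p_\lambda(0)\big),\quad
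\chi_2=\lambda^{N-1}\big(\bar p_\lambda-p_\lambda(-1)\big).
\]
(The bar still denotes the integral.) These are polynomials in $\lambda$, since
the constant $h^{(N-1)}$ contributes to none of them. They do not depend on
$(a,b)$.

\emph{The $\chi_j$ have no common root.} First,
$\chi_1(0)=-\frac12h^{(N-1)}\ne0$. Suppose that $\lambda\ne0$ is a common root,
and let $p=p_\lambda$. Then $p(0)=p(-1)=\bar p$ and $\ell(p)=1$, so
$\cA_Np=\lambda p$. This means that
\[
\cA p-\lambda p=\big(p'-\lambda p,\,-\lambda p(0)\big)
\]
is orthogonal to the complexification of $\cH_N$. Testing with $1$ gives
$-2\lambda p(0)=0$. Testing next with $p'-\lambda p=-h$ gives $h=0$, a
contradiction.

\emph{Generic simplicity.} We finish with the usual Bertini-type argument. For
all but finitely many $b$, the polynomials $\chi_0+b\chi_2$ and $\chi_1$ have no
common root. For such $b$, the polynomial $\chi_0+b\chi_2+a\chi_1$ can have a
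multiple root only if $a$ is one of the finitely many critical values of the
rational function $-(\chi_0+b\chi_2)/\chi_1$. It vanishes at $0$ for only one
$a$. Taking all $N$ together, we exclude countably many $b$ and, for each
remaining $b$, countably many $a$. The pairs that are left are dense in $\R^2$.
\end{proof}

\subsection{A decaying solution whose approximation grows}\label{sec:growth}

Put $\cB p=\cA p+\big(0,\frac12p(0)\big)$ and $\cB_2=\Pi_2\cB|_{\cH_2}$.

\begin{lem}\label{lem:growth}
For every $(a,b)$ close enough to $(-1,-3)$, there are $x\in D(\cA)$ and numbers
$\nu>0$, $\gamma>0$ and $\lambda>\frac78$ such that
\[
\cB x=-\nu x\qquad\text{and}\qquad
\|e^{s\cB_2}\Pi_2x\|\ge\gamma e^{\lambda s}\quad\text{for all }s\ge0 .
\]
\end{lem}

\begin{proof}
First let $(a,b)=(-1,-3)$. The polynomials $K_0=1$ and $K_1=1+4\theta$ form an
orthogonal basis of $\cH_2$, with squared norms $2$ and $\frac{10}3$. We have
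\[
\cB K_0=(0,\tfrac12),\qquad \cB K_1=4K_0+(0,\tfrac12),\qquad
\Pi_2(0,1)=\tfrac12K_0+\tfrac3{10}K_1 .
\]
In this basis $\cB_2$ has the matrix
\[
\begin{pmatrix}1/4&17/4\\ 3/20&3/20\end{pmatrix},
\]
with eigenvalues $\lambda=1$ and $-\frac35$. The row $(1,5)$ is a left
eigenvector for $\lambda=1$. The polynomial $\psi=1+3\theta$ has
$\langle K_0,\psi\rangle=\frac12$ and $\langle K_1,\psi\rangle=\frac52$, so
$\cB_2^*\psi=\lambda\psi$.

The function $x(\theta)=e^{-\nu\theta}$ satisfies $\cB x=-\nu x$ exactly when
\[
\Delta(\nu):=-\nu-a-\tfrac12-be^\nu+(a+b)\frac{e^\nu-1}\nu=0 .
\]
At $(a,b)=(-1,-3)$,
\[
\Delta(\nu)=-\frac12+\sum_{n\ge2}\frac{3n-1}{(n+1)!}\,\nu^n
=-\frac12+\frac56\nu^2+\frac13\nu^3+\cdots .
\]
Thus $\Delta(0)<0$, $\Delta'>0$ on $(0,\infty)$, and the three terms displayed
already give $\Delta(\frac7{10})>0$. So $\Delta$ has a simple root
$\nu\in(0,\frac7{10})$. For this root,
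\[
\langle x,\psi\rangle=1+\int_0^1(1-3r)e^{\nu r}\dd r
=\frac{1-\nu}2-\sum_{n\ge2}\frac{2n+1}{(n+2)!}\,\nu^n
>\frac3{20}-\frac{25}{192}>0 .
\]
Here we used that the first term of the sum is less than $\frac5{48}$, and that
each later term is less than one fifth of the preceding one.

A simple real root of $\Delta$, a simple real eigenvalue of $\cB_2^*$ and its
eigenvector all vary continuously with $(a,b)$. Hence $\nu>0$, $\lambda>\frac78$
and $\langle x,\psi\rangle>0$ persist near $(-1,-3)$. Since
$\langle e^{s\cB_2}\Pi_2x,\psi\rangle=e^{\lambda s}\langle x,\psi\rangle$, we may
take $\gamma=\langle x,\psi\rangle/\|\psi\|$.
\end{proof}

\subsection{Failure of the estimate}\label{sec:rescale}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Choose a pair $(a,b)$ to which both lemmas apply, and consider
\[
m'(t)=4a\,m(t)+4b\,m(t-\tfrac14)-16(a+b)\int_{t-1/4}^tm(s)\dd s+F,
\qquad F=2m(t).
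\]
The substitution $\theta\mapsto4\theta$ identifies the state spaces for the
delays $\frac14$ and $1$ isometrically, and preserves each $\cH_N$. It turns the
linear part of this DDE into $4\cA$, and the linear part plus $\cF$ into $4\cB$.

Assumption (i) holds with $L=2$ and $\Lip(\cG)=1$. Assumption (ii) holds with
$\alpha=0$ by Lemma~\ref{lem:spectrum}. Since $\cF$ is linear and bounded, $4\cB$
generates a $C_0$-semigroup whose orbits are the mild solutions. This gives (iv)
and the part of (iii) that concerns $y$. For the rest of (iii),
Lemma~\ref{lem:omega} gives $\|y_N(s)\|\le e^{(\omega+2)s}\|y_N(0)\|$ for all
$N$, where $\omega$ is computed for the DDE above. The only control is $u=0$, and
it is the minimizer of both problems.

Let $x$ be as in Lemma~\ref{lem:growth}, and take $N=2$ and $t=0$. Then
$y(s)=e^{-4\nu s}x$, so $v(0,x)$ and $\cR(0)$ are bounded independently of $T$.
With $\alpha=0$ and $L=2$ we have $\kappa=\frac72$. The right side of
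\eqref{eq:source} is therefore $O(Te^{7T/2})$ as $T\to\infty$. On the other hand,
\[
v_2(0,\Pi_2x)=\int_0^T\|e^{4s\cB_2}\Pi_2x\|\dd s
\ge\gamma\,\frac{e^{4\lambda T}-1}{4\lambda},
\]
and $4\lambda>\frac72$. So \eqref{eq:source} fails for all large $T$.
\end{proof}

\section{Concluding remarks}\label{sec:end}

The estimate of \cite{CKL18} keeps its form once $\alpha$ is read from the
quadratic form of the delay operator rather than from the Galerkin eigenvalues.
No eigenvalue has to be computed, and the proof applies unchanged to any
finite-dimensional subspace of $D(\cA)$, such as a space of continuous splines.
The price is that $\omega$ may exceed the best eigenvalue bound.
Theorem~\ref{thm:counter} shows that the latter cannot be used in general, but we
do not claim that $\omega$ or condition \eqref{eq:alpha} is optimal.

Two limitations of the original statement remain. Assumption (i) requires $\cF$
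to be locally Lipschitz on $\cH$, which excludes nonlinear terms that involve the
point value $m(t-\tau)$, as in the Wright equation. Also, \eqref{eq:main} bounds
the error by residuals in the norm of $D(\cA)$, and we make no claim about their
decay as $N\to\infty$.

\end{document}
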